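# A Short Proof of Weak Stationary Point Convergence for Stochastic and Evolutionary Pattern Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hart showed that stochastic pattern search methods, including evolutionary pattern search algorithms (EPSAs), satisfy $\liminf_k\|\nabla f(x_k)\|=0$ with probability one when the initial level set is compact and $f$ is continuously differentiable on it. We give a self-contained proof of about a page. A failed iteration brackets a minimizer along each search line, so each corresponding directional derivative vanishes exactly at a nearby point. This observation replaces the gradient estimates and generalized derivatives of earlier proofs. We keep Torczon's lattice idea, but apply it only to successful iterations and need no formula for the iterates. Under the same assumptions on $f$, we also show that EPSAs may use any crossover operator, provided each basic mutation has probability bounded away from zero of being a generation's only new point.

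## 1 Introduction

Consider the unconstrained problem

$$\min_{x\in\mathbf R^n} f(x),$$

to be solved by comparing values of $f$. A stochastic pattern search method tries random steps from its current point and shortens them when a designated set of basic steps gives no improvement. The main theorem of Hart [6, Theorem 4] says that

$$P\Big(\liminf_{k\to\infty}\|\nabla f(x_k)\|=0\Big)=1$$

if the initial level set is compact and $f$ is continuously differentiable on it. Hart deduces the same conclusion for EPSAs. The guarantee concerns a subsequence of the iterates, and says nothing about global optimality.

We prove both results in full, using only elementary probability, compactness, and the fact that a derivative vanishes at an interior minimum. The main simplification comes from treating the basic steps in opposite pairs. If neither $x+s$ nor $x-s$ improves on $x$, then $f$ has a minimizer strictly inside the segment between them, and there $\nabla f^{T}s=0$. This equation passes to the limit as the segments shrink, so there is no error term to estimate.

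Section 2 compares the argument with earlier ones. Section 3 proves the main theorem, and Section 4 treats EPSAs. Section 5 gives two extensions.

**Notation** Norms are Euclidean or the induced operator norm, and $e_i$ is the $i$th unit vector. For $f:\mathbf R^n\to\mathbf R$ and a starting point $x_0$, put $L=\{x: f(x)\le f(x_0)\}$. We call $f$ *continuously differentiable on $L$* if it is differentiable at each point of $L$ and $\nabla f:L\to\mathbf R^n$ is continuous. In particular, this holds if $f$ is $C^1$ on an open set containing $L$.

## 2 Background

### 2.1 Analyses of Pattern Search

Hart's proof has a probabilistic part, which shows that every iteration ends, and a deterministic part, which he quotes from the report version of Torczon [12]. Torczon shows that a lower bound on the step length would confine the iterates to a lattice, and that gradients bounded away from zero would force such a bound.

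The simplest earlier proof that we know combines Hart's probabilistic part with the analysis of Audet and Dennis [2]. They extract a convergent sequence of failed iterations whose step lengths tend to zero, and study Clarke derivatives at its limit. Other accounts instead estimate the gradient at a failed iteration through the cosine measure of the search directions [4, 9]. The table shows which steps we remove.

| Task | Earlier proofs [2, 9, 12] | Section 3 |
|---|---|---|
| Upper bound on step lengths | Proved for all iterations | Needed only at successes, where it is immediate |
| Confinement to a lattice | Formula for $x_k$ in powers of the numerator and denominator of the update ratio | One common denominator |
| Information from a failure | Gradient estimate or Clarke derivative inequality | Zero derivative at an interior minimum |
| Stationarity | Cosine measure, or strict differentiability and positive spanning | Orthogonality to a basis |

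The overall strategy is not new. The lattice idea is Torczon's, the choice of subsequence follows Audet and Dennis, and Lemma 1 is Hart's. Bracketing a minimum by three points is classical in one-dimensional search [11]. It uses the opposite pairs in Hart's definition, so it does not cover the general positive spanning sets allowed in [2, 9]. Some arithmetic step is to be expected, since Audet [1] showed that the deterministic theory needs its rationality assumptions.

### 2.2 Analyses of EPSAs

In [6], an EPSA is encoded as a pattern search method by constructing generating matrices and proving inductively that they are integral. Hart developed this approach in [7], and gave a simpler analysis of a broader class of EPSAs in [8]. Section 4 avoids the encoding. We have not compared that section in detail with [8] and claim no priority for it.

## 3 Generalized Stochastic Pattern Search

### 3.1 Description

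**The Pattern** Fix $x_0\in\mathbf R^n$, $\Delta_0>0$, a nonsingular real $n\times n$ matrix $B$, and a finite set $\mathcal M$ of nonsingular integer $n\times n$ matrices. Iteration $k$ has an iterate $x_k$, a step length $\Delta_k$, and a matrix $M_k\in\mathcal M$. Its $2n$ *basic steps* are $\pm\Delta_k d$, where $d$ ranges over the columns of $BM_k$.

**The Exploratory Moves** Each iteration makes a sequence of random trials and returns a step $s_k$, subject to three conditions.

1. $s_k\in\Delta_kB\mathbf Z^n$.
2. If some basic step $s$ has $f(x_k+s)<f(x_k)$, then $f(x_k+s_k)<f(x_k)$.
3. The iteration ends at the latest when every basic step has been tried. Until it ends, each basic step is tried next with conditional probability at least $\nu$ given the past, where $\nu>0$ is a constant.

**The Updates** Fix a rational $\tau>1$, and let $\theta<1$ be an integer power of $\tau$. Iteration $k$ is a *success* if $f(x_k+s_k)<f(x_k)$. Then $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\tau^{j}\Delta_k$ for some integer $j\ge0$. Otherwise it is a *failure*, and $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$.

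These rules include every method of [6, Section 4.1]. Hart also draws $s_k$ from a generating matrix and $j$ from a finite set, but we need neither restriction.

### 3.2 Convergence Theory

The first lemma is the only use of probability.

**Lemma 1** *With probability one, every iteration ends.*

**Proof.** Condition on the past at the start of an iteration. The probability that it is still running after $m$ trials, with a specified basic step untried, is at most $(1-\nu)^m$. By condition 3, it is therefore still running with probability at most $2n(1-\nu)^m$, which tends to zero. A countable union of null events is null. ∎

The second lemma is the only use of calculus.

**Lemma 2** *Let $L$ be compact and $f$ continuously differentiable on $L$. Let $d\ne0$, and suppose that points $u_j\in L$ and numbers $t_j>0$ satisfy*

$$u_j\to\hat x,\qquad t_j\to0,\qquad f(u_j\pm t_jd)\ge f(u_j).$$

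*Then $\nabla f(\hat x)^Td=0$.*

**Proof.** Let $I_j$ be the segment with endpoints $u_j\pm t_jd$. Choose a minimizer $y_j$ of $f$ on the compact set $I_j\cap L$, taking $y_j=u_j$ if possible. Since $f$ is larger off $L$ than on $L$, the point $y_j$ minimizes $f$ on all of $I_j$. It is not an endpoint, because either $y_j=u_j$ or $f(y_j)<f(u_j)$. Hence $\nabla f(y_j)^Td=0$. Finally, $y_j\to\hat x$ within $L$, where $\nabla f$ is continuous. ∎

We can now prove Hart's theorem.

**Theorem 1** *Let $L$ be compact and $f$ continuously differentiable on $L$. With probability one, a subsequence of the iterates of a method from Section 3.1 converges to a stationary point of $f$. In particular,*

$$P\Big(\liminf_{k\to\infty}\|\nabla f(x_k)\|=0\Big)=1.$$

**Proof.** By Lemma 1 we may fix a run in which every iteration ends. All of its iterates lie in $L$.

Suppose that $\inf_k\Delta_k>0$. At a success, $s_k$ joins two points of $L$ and equals $\Delta_kBz$ for a nonzero integer vector $z$, so

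$$\Delta_k\le\|B^{-1}s_k\|\le\|B^{-1}\|\operatorname{diam}L .$$

The ratios $\Delta_k/\Delta_0$ at successes are thus powers of $\tau$ between two positive constants. They take finitely many rational values, and so have a common denominator $q$. Every iterate therefore belongs to the finite set

$$L\cap\big(x_0+q^{-1}\Delta_0B\mathbf Z^n\big).$$

Each success lowers $f$, so there are only finitely many successes. From some point on, every iteration multiplies $\Delta_k$ by $\theta$, which contradicts the supposition. Hence $\inf_k\Delta_k=0$.

Each new record low of the step length is $\theta$ times the step length of a failure. So there is a sequence of failures along which $\Delta_k\to0$. Pass to a subsequence on which $x_k\to\hat x\in L$ and $M_k$ is a fixed matrix $M$. By condition 2, $f(x_k\pm\Delta_kd)\ge f(x_k)$ along this subsequence for every column $d$ of $BM$. By Lemma 2, $\nabla f(\hat x)$ is orthogonal to all these columns. They form a basis, so $\nabla f(\hat x)=0$. By continuity, $\nabla f(x_k)\to0$ along the subsequence. ∎

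## 4 Evolutionary Pattern Search Algorithms

### 4.1 Description

Fix nonzero rationals $\sigma_1,\dots,\sigma_m$, and put $\sigma=\min_j|\sigma_j|$. Fix also an initial step length $\Delta_0>0$, a factor $\theta\in(0,1)$, and a finite initial population in $\mathbf R^n$. Hart takes $\theta$ and the initial population to be rational, which we do not require.

**The Operators** Each generation selects individuals and produces finitely many offspring by crossover and mutation. Crossover copies each coordinate of a child from one of its parents. At step length $\Delta$, mutation adds a vector $\Delta\omega$ with $\omega\in\{0,\pm\sigma_1,\dots,\pm\sigma_m\}^n$.

The next population is drawn from the old population and the offspring, and always retains the best point among them. This point is the *incumbent* $x_t^*$ of generation $t$, with ties resolved in favor of the previous incumbent. We define $L$ using $x_0=x_0^*$.

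**The Step Length** The *basic mutations* are the $2n$ points $x_t^*\pm\Delta\sigma e_i$. An iteration runs generations until one of two events occurs. If the incumbent improves, the iteration ends and $\Delta$ is unchanged. If all basic mutations have been produced without improvement, it ends in a *contraction*, which replaces $\Delta$ by $\theta\Delta$.

As in [6], each generation produces each basic mutation with conditional probability at least a constant $\nu>0$. This holds when three successive events have conditional probabilities bounded away from zero: the incumbent is selected, crossover is skipped, and mutation makes the required step.

### 4.2 Convergence Analysis

The counting argument is easier here because the step length never grows.

**Theorem 2** *Let $L$ be compact and $f$ continuously differentiable on $L$. With probability one, an EPSA contracts infinitely often, and every cluster point of the incumbents at contractions is stationary. In particular,*

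$$P\Big(\liminf_{t\to\infty}\|\nabla f(x_t^*)\|=0\Big)=1.$$

**Proof.** The proof of Lemma 1, with generations as trials, shows that almost surely every iteration ends. Fix such a run, and suppose it has finitely many contractions. From some generation on, the step length is a constant $\Delta$ and every iteration improves the incumbent.

Let $S$ be the finite set of numbers that occur as coordinates in that generation's population, and let $q$ be a common denominator of the $\sigma_j$. The set $(S+q^{-1}\Delta\mathbf Z)^n$ contains the population and is closed under crossover and mutation. It therefore contains all later incumbents. But it has only finitely many points in $L$, which rules out infinitely many improvements.

Thus there are infinitely many contractions, and the step length tends to zero. At a contraction, $f(x_t^*\pm\Delta\sigma e_i)\ge f(x_t^*)$ for all $i$. Lemma 2, with $d=\sigma e_i$, shows that every cluster point of these incumbents is stationary. Compactness of $L$ supplies a cluster point, and continuity of $\nabla f$ gives the last assertion. ∎

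## 5 Extensions

### 5.1 Nondifferentiable Objective Functions

Assume only that $f$ is continuous and $L$ is compact. The constructions of $\hat x$ and $y_j$ above are unchanged. Lemma 2 uses differentiability only at the points $y_j\to\hat x$, and continuity of the gradient only at $\hat x$.

Thus both classes of methods almost surely have a cluster point $\hat x$ with the following property: if $f$ is differentiable near $\hat x$ and $\nabla f$ is continuous at $\hat x$, then $\nabla f(\hat x)=0$. This recovers the extension described in [6, Section 7.1].

### 5.2 Arbitrary Crossover Operators

Keep the incumbent and step length rules of Section 4.1, but allow any real $\sigma>0$ and allow offspring anywhere in $\mathbf R^n$. Replace the assumption involving $\nu$ by the following one.

**(P)** There is $p>0$ such that, in every generation and for each basic mutation, the conditional probability is at least $p$ that this mutation is produced and all other offspring are copies of current individuals.

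Condition (P) holds for Hart's selection and mutation schemes when crossover and mutation are drawn independently, with rates $\chi<1$ and $0<\mu<1$. It suffices to select the incumbent, skip all crossovers, mutate the incumbent as required, and leave the other selected individuals alone. The crossover operator is then unrestricted. It may, for example, be the blend crossover of [5].

The next proof needs no common denominator. It uses only the classical fact that coordinate search with a fixed step stops on a bounded level set (see [3, 10]).

**Theorem 3** *Let $L$ be compact and $f$ continuously differentiable on $L$. Under (P), the conclusions of Theorem 2 hold.*

**Proof.** Fix a step length $\Delta$. Since $L$ is bounded, there is an integer $N$ such that no translate of $\Delta\sigma\mathbf Z^n$ has more than $N$ points in $L$.

Call a generation *plain* if its offspring consist of a basic mutation not yet produced in the current iteration, together with copies of current individuals. By (P), each generation is plain with conditional probability at least $p$. Any $2n$ consecutive plain generations include the end of an iteration.

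If $2nN$ consecutive plain generations at step length $\Delta$ included no contraction, they would therefore include at least $N$ improvements, each by a basic mutation. The incumbent would visit $N+1$ distinct points of $L$ in one translate of $\Delta\sigma\mathbf Z^n$, which is impossible.

So each block of $2nN$ generations that begins at step length $\Delta$ contains a contraction with conditional probability at least $p^{2nN}$. The probability of surviving $j$ such blocks without one is at most $(1-p^{2nN})^j$, which tends to zero. Applying this to $\Delta=\Delta_0,\theta\Delta_0,\theta^2\Delta_0,\dots$ gives infinitely many contractions almost surely. The last paragraph of the proof of Theorem 2 now applies. ∎

## 6 Conclusions

Hart's theorem follows from three elementary facts. A trial whose probability is bounded away from zero eventually occurs, a lattice has finitely many points in a bounded set, and a derivative vanishes at an interior minimum. The proof stays within Torczon's strategy, but it needs no bound on the step length over all iterations, no formula for the iterates, and no gradient estimate or generalized derivative. For EPSAs that satisfy (P), the rationality assumptions can be dropped as well.
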